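# Sharp scaling laws for weighted and unweighted disagreement in noisy simple averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lazy equal-neighbor averaging with additive noise on a connected undirected graph with $n$ nodes. Jadbabaie and Olshevsky expressed the degree-weighted steady-state disagreement through hitting times and used it to estimate the unweighted disagreement. We determine the worst-case accuracy of this estimate. For uncorrelated noises of equal variance, the weighted disagreement is at most $O(n^{1/3})$ times the unweighted one. This improves the known factor of $O(n)$ and is attained on a sparse graph. The best exponent becomes $1/2$ for unequal variances and $1$ for correlated noises. For uncorrelated noises of unit variance, we also find every pair of exponents with which the two disagreements can grow. These pairs form a hexagon.

## I. Introduction

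Many protocols for networks of sensors and vehicles are built from repeated local averaging. When the updates are executed imprecisely, the states evolve as
$$x(t+1)=Px(t)+w(t),\tag{1}$$
where $P$ is stochastic and the vectors $w(t)$ are i.i.d. with mean zero and covariance $\Sigma_w$. The nodes then never agree, and one would like to know how their disagreement grows with the size of the network.

Let $\pi$ be the stationary distribution of $P$, and let $v_i$ be the limiting mean square of $x_i(t)-\pi^\top x(t)$. The weighted and unweighted steady-state disagreements are
$$\delta=\sum_i\pi_iv_i,\qquad \delta^{\rm uni}=\frac1n\sum_iv_i .$$
The second describes the error of an average node. The first has the advantage of an exact formula. Jadbabaie and Olshevsky [1] proved that, for reversible $P$ and $\Sigma_w={\rm diag}(\sigma_k^2)$,
$$\delta=\sum_{k,j}\sigma_k^2\pi_k^2\pi_jH_{P^2}(j\to k),\tag{2}$$
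where $H_{P^2}$ denotes hitting times in the chain $P^2$. They passed to $\delta^{\rm uni}$ through the termwise comparison
$$n\pi_{\min}\delta^{\rm uni}\le\delta\le n\pi_{\max}\delta^{\rm uni}.\tag{3}$$

Their main application is simple averaging, in which each node weighs its neighbors equally. On an irregular graph, Eq. (3) then allows either disagreement to exceed the other by a factor of order $n$. This paper determines how much of that loss is real.

### A. Literature review

For symmetric $P$ the two measures coincide. Xiao, Boyd and Kim [2] expressed them through eigenvalues, and Bamieh et al. [3] found how their continuous-time analogue depends on the dimension of a lattice. Lovisari, Garin and Zampieri [4] bounded $\delta^{\rm uni}$ for reversible $P$ by effective resistances. Equations (2) and (3) sharpened those bounds.

Yonaiyama and Sato [5] later extended the resistance bounds to nonreversible matrices, again using Eq. (3) to convert between the two measures. Xu et al. [6] adopt $\delta$ as the measure of disagreement on scale-free networks and estimate it in sublinear time. We know of no earlier improvement of Eq. (3) for simple averaging on general graphs.

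We use standard facts on reversible chains and electrical networks from [7], [8]. Lemma 4 below is in the spirit of the Nash inequalities of [9]. Cliques joined to paths, which appear in our examples, are classical extremal graphs for random walks [10].

### B. Our contributions

All of our theorems concern simple averaging with self-weight $1/2$ on connected simple graphs.

First, for uncorrelated noises of equal variance we prove that $\delta=O(n^{1/3}\delta^{\rm uni})$. A star with a small clique attached has $\delta$ of order $n^{1/3}$ and bounded $\delta^{\rm uni}$, so the exponent cannot be lowered. This graph has $O(n)$ edges. It therefore also corrects a remark in Section III of the arXiv version of [1], that the two measures have the same order on such graphs. Only the direction $\delta^{\rm uni}=O(\delta)$ holds in general.

Second, we find the best exponent for unequal variances and for correlated noises.

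Third, for $\Sigma_w=I$ we characterize all joint power laws of $(\delta,\delta^{\rm uni})$. This requires another new inequality, $\delta^{3/2}=O(n\delta^{\rm uni})$, and two families of graphs.

### C. The organization of this paper

Section II states the main theorems and proves their inequalities. Section III constructs the matching examples. Section IV gives a sharp comparison for formation control, and Section V concludes.

## II. Weighted and unweighted disagreement in simple averaging

Let $G$ be a connected undirected graph on $n\ge2$ nodes, with edge set $E$ and no loops or multiple edges. Write $d_i$ for the degrees and $V=\sum_id_i\ge n$. Simple averaging is the matrix
$$P_{ii}=\frac12,\qquad P_{ij}=\frac1{2d_i}\ \text{ for }\{i,j\}\in E,$$
with all other entries zero. It is reversible, its eigenvalues lie in $[0,1]$, and $\pi_i=d_i/V\le1/2$. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide absolute constants.

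**Theorem 1 (Sharp Comparison of the Two Disagreements).** *Fix a class of noise covariances. Let $C_n$ be the least number such that $\delta\le C_n\delta^{\rm uni}$ for every covariance in the class and for simple averaging on every connected graph with at most $n$ nodes. Then:*

1. *$C_n\simeq n^{1/3}$ for the class $\Sigma_w=\sigma^2I$;*
2. *$C_n\simeq n^{1/2}$ for the class of diagonal covariances;*
3. *$C_n\simeq n$ for the class of all covariances.*

*In the opposite inequality $\delta^{\rm uni}\le C_n'\delta$, the best constant is $C_n'\simeq n$ for all three classes.*

**Theorem 2 (All Joint Scaling Laws).** *Let $\Sigma_w=I$. Simple averaging on any connected graph satisfies*
$$\delta\ge\tfrac12,\qquad \delta^{\rm uni}\ge\tfrac12,\qquad \delta^{\rm uni}\le n\delta,\qquad \delta^{\rm uni}\le2n^2,\tag{4}$$
$$\delta\lesssim n^{1/3}\delta^{\rm uni},\qquad \delta^{3/2}\lesssim n\,\delta^{\rm uni}.\tag{5}$$
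*A sequence of connected graphs with $n\to\infty$, $\delta\simeq n^a$ and $\delta^{\rm uni}\simeq n^b$ exists if and only if $(a,b)$ lies in the closed hexagon with vertices*
$$(0,0),\quad(\tfrac13,0),\quad(\tfrac43,1),\quad(2,2),\quad(1,2),\quad(0,1).$$

Each of the six inequalities gives one side of the hexagon, which is the set
$$a\ge0,\qquad \max\{0,\ a-\tfrac13,\ \tfrac32a-1\}\le b\le\min\{a+1,\ 2\}.$$
The inequalities in Eq. (4) are elementary. The content of the theorem lies in Eq. (5) and in the constructions.

### A. Preliminary lemmas

We write $|f|$ for the Euclidean norm, $f_+$ for the positive part, and
$$\langle f,g\rangle=\sum_i\pi_if_ig_i,\quad \|f\|_\pi^2=\langle f,f\rangle,\quad \|f\|_{\rm u}^2=\frac{|f|^2}{n},\quad \|f\|_1=\sum_i\pi_i|f_i|.$$
Means are taken with respect to $\pi$ unless stated otherwise. With $L=I-P$, the Dirichlet form is
$$\mathcal E(f)=\langle f,Lf\rangle=\frac1{2V}\sum_{\{i,j\}\in E}(f_i-f_j)^2 .$$

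Let $\mathbf 1_k$ be the indicator of node $k$ and let $g^k=\mathbf 1_k/\pi_k-\mathbf 1$. Then $g^k$ has mean zero and $\langle g^k,f\rangle=f_k-\pi^\top f$. Inverting $L$ on mean-zero vectors, define
$$U_k=\sum_{t\ge0}\|P^tg^k\|_{\rm u}^2,\qquad W_k=\langle g^k,L^{-1}g^k\rangle=\max_{f\text{ nonconstant}}\frac{(f_k-\pi^\top f)^2}{\mathcal E(f)}.\tag{6}$$

With $J=\mathbf 1\pi^\top$, the limiting covariance of $(I-J)x(t)$ is $\sum_{t\ge0}(P^t-J)\Sigma_w(P^t-J)^\top$. Column $k$ of $P^t-J$ is $\pi_kP^tg^k$. Since $1-\lambda\le1-\lambda^2\le2(1-\lambda)$ on $[0,1]$, diagonal noise gives
$$\delta^{\rm uni}=\sum_k\sigma_k^2\pi_k^2U_k,\qquad \frac12\sum_k\sigma_k^2\pi_k^2W_k\le\delta\le\sum_k\sigma_k^2\pi_k^2W_k.\tag{7}$$
When $\Sigma_w=I$, the terms with $t=0$ already give $\delta\ge\sum_k\pi_k(1-\pi_k)\ge1/2$ and $\delta^{\rm uni}\ge\|I-J\|_F^2/n\ge(n-1)/n\ge1/2$.

We separate time scales using the resolvent
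$$R_T=(I+TL)^{-1}=\int_0^\infty e^{-s}e^{-sTL}\,ds,\qquad T\ge0,$$
which is a stochastic matrix, reversible with respect to $\pi$. Set
$$u_T^k=R_Tg^k,\qquad \psi_T^k=R_T^2g^k,\qquad p_k(T)=u_T^k(k),\qquad W_k(T)=Tp_k(T).$$
We drop the index $k$ when it is fixed.

**Lemma 3 (Properties of the Resolvent).**

(a) *The function $p$ decreases continuously from $1/\pi_k-1$ to $0$. The function $W_k(T)$ increases from $0$ to $W_k$, with $W_k'(T)=\|u_T\|_\pi^2=\psi_T(k)$.*

(b) *The entries of $u_T$ and $\psi_T$ lie in $[-1,p(T)]$, and $\|u_T\|_1\le2p(T)$.*

(c) *$\int_0^\infty\mathcal E(u_T)\,dT\le1/\pi_k$, $\ \int_0^\infty\|\psi_T\|_\pi^2\,dT=W_k/3$, and $\int_0^\infty T\mathcal E(\psi_T)\,dT=W_k/6$.*

(d) *$T\mathcal E(u_T)\le p(T)$ and $T\mathcal E((\psi_T)_+)\le p(T)^2$.*

(e) *$\int_0^\infty\|u_T\|_{\rm u}^2\,dT\le4U_k$ and $\int_0^\infty\|\psi_T\|_{\rm u}^2\,dT\le U_k$.*

*Proof.* Parts (a) and (c) follow by expanding $g^k$ in eigenvectors of $L$, using $p(T)=\langle g^k,R_Tg^k\rangle$.

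For (b), the lower bound holds because $g^k\ge-1$ and $R_T$ is stochastic. At a node where $u_T$ is largest, both $u_T$ and $Lu_T$ are nonnegative. Since $u_T+TLu_T=-1$ away from $k$, that node is $k$. The entries of $\psi_T=R_Tu_T$ are averages of those of $u_T$. Finally, $\|u_T\|_1=2\pi^\top(u_T)_+$ because $u_T$ has mean zero.

For (d), we have $T\mathcal E(u_T)=\langle u_T,g^k-u_T\rangle\le p$. Also, comparing the forms edge by edge and using (b),
$$T\mathcal E((\psi_T)_+)\le T\langle(\psi_T)_+,L\psi_T\rangle=\langle(\psi_T)_+,u_T-\psi_T\rangle\le p^2 .$$

For (e), let $h_s=e^{-sL}g^k=\sum_te^{-s}\frac{s^t}{t!}P^tg^k$. Jensen's inequality gives $\int_0^\infty\|h_s\|_{\rm u}^2\,ds\le U_k$. Now $u_T=\int e^{-s}h_{sT}\,ds$ and $\psi_T=\int se^{-s}h_{sT}\,ds$. By Minkowski's inequality, the two integrals in (e) are at most $\Gamma(1/2)^2U_k$ and $\Gamma(3/2)^2U_k$. ∎

The next three lemmas use the fact that $P$ comes from an unweighted graph.

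**Lemma 4 (A Nash-Type Inequality).** *For every vector $f$ and every $D>0$,*
$$\|f\|_\pi^2\le4\mathcal E(f)+\frac{3Dn}{V}\|f\|_{\rm u}^2+\frac V{D^2}\|f\|_1^2 .$$

*Proof.* Write $V\|f\|_\pi^2=\sum_{\{i,j\}\in E}(f_i^2+f_j^2)$. If an edge has an endpoint $i$ with $d_i<D$, bound its term by $3f_i^2+2(f_i-f_j)^2$. These terms $3f_i^2$ add up to at most $3D|f|^2$.

For every other edge, write the term as $(f_i-f_j)^2+2f_if_j$. Since there are no multiple edges, these products add up to at most
$$\Big(\sum_{d_i\ge D}|f_i|\Big)^2\le\Big(\frac{V\|f\|_1}{D}\Big)^2.$$
Dividing by $V$ proves the lemma. ∎

Taking $D=\sqrt{2V}$ and using $\|f\|_1\le\|f\|_\pi$, we obtain
$$\|f\|_\pi^2\le8\mathcal E(f)+\frac{9n}{\sqrt V}\|f\|_{\rm u}^2.\tag{8}$$
Applying this to $u_T^k$ and integrating over $T$ gives
$$W_k\le\frac8{\pi_k}+\frac{36n}{\sqrt V}U_k.\tag{9}$$

**Lemma 5 (Neighbors of a Noise Source).** *If $\pi_kW_k(T)\ge4$, then*
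$$d_kp_k(T)^2\le4|u_T^k|^2\qquad\text{and}\qquad d_kTp_k(T)^2\le64nU_k.$$

*Proof.* Let $\bar u$ be the arithmetic average of $u_T$ over the neighbors of $k$. At node $k$, the equation $u_T+TLu_T=g^k$ reads $p+\frac T2(p-\bar u)=1/\pi_k-1$. Hence $p-\bar u\le2/(T\pi_k)\le p/2$, and so $|u_T|^2\ge d_k\bar u^2\ge d_kp^2/4$.

The hypothesis remains true at each $s\in[T,2T]$, where $p(s)=W_k(s)/s\ge p(T)/2$. Integrating the first inequality over this interval and using Lemma 3(e) gives the second. ∎

**Lemma 6 (Transport from a Uniform Node).** *For every $f$ and every $t\ge0$,*
$$\frac1n\sum_{i,j}R_t(i,j)(f_i-f_j)^2\le\frac{2Vt}{n}\mathcal E(f).$$

*Proof.* Since $1\le V\pi_i$, the left side is at most $\frac{2V}{n}\langle f,(I-R_t)f\rangle$. For each eigenvalue $\gamma$ of $L$ we have $1-(1+t\gamma)^{-1}\le t\gamma$. ∎

### B. Proof of the upper bounds in Theorem 1

Equation (3) gives $C_n\le n/2$ and $C_n'\le n$ for all covariances. For diagonal covariances, note that
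$$U_k\ge\|g^k\|_{\rm u}^2\ge\frac1{4n\pi_k^2}+\frac12\ge\frac1{\sqrt{2n}\,\pi_k}.$$
Thus Eq. (9) gives $W_k\lesssim\sqrt n\,U_k$, and Eq. (7) gives $\delta\lesssim\sqrt n\,\delta^{\rm uni}$.

It remains to treat equal variances. *For the rest of Section II we take $\Sigma_w=I$.*

We first describe the argument informally. A single noise source can have $W_k/U_k\simeq\sqrt n$, so the sources must be considered together. If $\delta$ is much larger than $\delta^{\rm uni}$, then a few nodes of high degree fluctuate slowly and widely. A walk from a uniform node takes a long time to reach them. Their noise, however, moves $\pi^\top x$ at once, so the typical node lags behind $\pi^\top x$. Lemma 7 turns this lag into the required bound for all sources except those of very large degree. Lemmas 8 and 9 handle these by reducing them to one representative.

Put
$$\kappa=n^{1/3},\qquad\theta=\frac{\kappa^2}{V},\qquad \Pi(B)=\sum_{k\in B}\pi_k^2,\qquad\rho(B)=\sum_{k\in B}\pi_k^2W_k .$$
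By Eq. (7), it suffices to show that $\rho(\{1,\dots,n\})\lesssim\kappa\delta^{\rm uni}$.

Let $T_k$ be the least $T\ge0$ with $\pi_kp_k(T)\le\theta$. If $\pi_kW_k(T_k)\ge4$, then $T_k>0$, so $d_kp_k(T_k)=\kappa^2$ and Lemma 5 gives $W_k(T_k)\le64\kappa U_k$. Therefore
$$\sum_k\pi_k^2W_k(T_k)\le4+64\kappa\delta^{\rm uni}\le72\kappa\delta^{\rm uni}.\tag{10}$$
Also, by Lemma 3(e),
$$\eta(t):=\frac1n\sum_i|R_t(i,\cdot)-\pi^\top|^2=\sum_k\pi_k^2\|u_t^k\|_{\rm u}^2\quad\text{satisfies}\quad\int_0^\infty\eta(t)\,dt\le4\delta^{\rm uni}.\tag{11}$$

**Lemma 7 (Sources of Small Total Weight).** *If $\Pi(B)\le2\theta$, then $\rho(B)\lesssim\kappa\delta^{\rm uni}$.*

*Proof.* Given $T$, let $t=nT/(4V)$ and define
$$z_j(T)=\pi_j-\frac1n\sum_iR_t(i,j).$$
By convexity $|z(T)|^2\le\eta(t)$, so Eq. (11) gives $\int_0^\infty|z(T)|^2\,dT\le16V\delta^{\rm uni}/n$.

Average the inequality $f_j^2\le2f_i^2+2(f_i-f_j)^2$ with the weights $R_t(i,j)/n$. By Lemma 6,
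$$\|f\|_\pi^2\le2\|f\|_{\rm u}^2+T\mathcal E(f)+\sum_jz_j(T)f_j^2 .$$
Apply this to $f=\pi_k\psi_T^k$ for $k\in B$ and $T\ge T_k$. For $T<T_k$, use instead $\|\psi_T^k\|_\pi^2\le\|u_T^k\|_\pi^2=W_k'(T)$. Integrating over $T$ and summing over $k\in B$, we find from Lemma 3 and Eq. (10) that
$$\frac{\rho(B)}3\le72\kappa\delta^{\rm uni}+2\delta^{\rm uni}+\frac{\rho(B)}6+\int_0^\infty\sum_jz_j(T)y_j(T)\,dT,\tag{12}$$
where
$$y_j(T)=\sum_{k\in B:\ T_k\le T}\big(R_T^2(j,k)-\pi_k\big)^2 .$$

Consider the differences $R_T^2(j,k)-\pi_k=\pi_k\psi_T^k(j)$ in this sum. The positive ones are at most $\theta$ by Lemma 3(b), and they add up to at most $1$. The negative ones are at least $-\pi_k$. Hence $y_j\le\theta+\Pi(B)\le3\theta$.

Lemma 3(e) gives $\int\sum_jy_j\,dT\le n\delta^{\rm uni}$. By Cauchy–Schwarz, the last term of Eq. (12) is thus at most
$$\big(3\theta n\delta^{\rm uni}\big)^{1/2}\big(16V\delta^{\rm uni}/n\big)^{1/2}\le7\kappa\delta^{\rm uni}.$$
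Subtracting $\rho(B)/6$ from both sides of Eq. (12) finishes the proof. ∎

Call $k$ a *hub* if $\pi_k>2\theta$. Let $\mathcal H$ be the set of hubs, and write $\Pi=\Pi(\mathcal H)$.

**Lemma 8 (A Representative Hub).** *Suppose $\Pi\ge\kappa^{-2}$, and put $\bar U=\delta^{\rm uni}/\Pi$. There are a hub $o$ and a number $T_0>0$ such that:*

(i) *$U_o\le4\bar U$ and $1/\pi_o\le4\bar U$;*

(ii) *$\rho(\mathcal H)\lesssim\Pi W_o+\kappa\delta^{\rm uni}$;*

(iii) *$f_o^2\le6\|f\|_{\rm u}^2+T_0\mathcal E(f)$ for every $f$;*

(iv) *$W_o(16T_0)\lesssim\kappa\bar U$.*

*Proof.* Define $S_k$ by $p_k(S_k)=1/2$. A hub has $p_k(T_k)<1/2$, so $S_k<T_k$ and $S_k=2W_k(S_k)\le2W_k(T_k)$. By Eq. (10),
$$\sum_{k\in\mathcal H}\pi_k^2S_k\le144\kappa\delta^{\rm uni}.\tag{13}$$

We claim that, for all nodes $k,l$ and every $f$,
$$(f_k-f_l)^2\le4S\mathcal E(f),\qquad S=\max\{S_k,S_l\}.\tag{14}$$
After an affine change and a truncation, we may assume $f_k=1$, $f_l=0$ and $0\le f\le1$. The centered vector $f^0=f-(\pi^\top f)\mathbf 1$ then has $\|f^0\|_\pi^2\le1/4$. By Cauchy–Schwarz,
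$$(f_k^0)^2\le\langle g^k,R_Sg^k\rangle\,\langle f^0,(I+SL)f^0\rangle\le\tfrac12\big(\tfrac14+S\mathcal E(f)\big).$$
The same bound holds at $l$. One of $|f_k^0|$ and $|f_l^0|$ is at least $1/2$, so $S\mathcal E(f)\ge1/4$. This proves the claim.

Let $A$ be the set of hubs with $S_k\le576\kappa\bar U$ and $U_k\le4\bar U$. By Markov's inequality and Eqs. (7) and (13), $\Pi(A)\ge\Pi/2$. Choose $o\in A$ of largest degree. Then $\pi_o\ge\Pi(A)\ge\Pi/2$, which gives (i) because $\delta^{\rm uni}\ge1/2$.

Equations (6) and (14) imply $W_k\le2W_o+8(S_k+S_o)$. Summing over the hubs with weights $\pi_k^2$ and using Eq. (13) gives (ii).

For (iii), Eq. (11) provides a time $t\le64\bar U$ with $\eta(t)\le\Pi/16$. At least $n/2$ nodes $i$ then satisfy $|R_t(i,\cdot)-\pi^\top|^2\le\Pi/8\le\Pi(A)/4$. For each of them, Cauchy–Schwarz yields
$$\pi_o\sum_{k\in A}R_t(i,k)\ge\sum_{k\in A}\pi_kR_t(i,k)\ge\frac{\Pi(A)}2\ge\frac\Pi4 .$$
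Consequently some $k(i)\in A$ satisfies
$$(f_i-f_{k(i)})^2\le\frac{4\pi_o}{\Pi}\sum_jR_t(i,j)(f_i-f_j)^2 .$$
Now average the inequality
$$f_o^2\le3f_i^2+3(f_i-f_{k(i)})^2+3(f_{k(i)}-f_o)^2$$
over these nodes $i$. Lemma 6 and Eq. (14) give
$$f_o^2\le6\|f\|_{\rm u}^2+\Big(\frac{48d_ot}{n\Pi}+6912\kappa\bar U\Big)\mathcal E(f).$$
Thus (iii) holds with
$$T_0=10^4\,\bar U\max\Big\{\kappa,\ \frac{d_o}{n\Pi}\Big\}.$$

For (iv), suppose first that this maximum equals $\kappa$. Since $16T_0\ge S_o$, we have $W_o(16T_0)\le8T_0\lesssim\kappa\bar U$. Otherwise we apply Lemma 5. Either $W_o(16T_0)<4/\pi_o\le16\bar U$, or
$$W_o(16T_0)^2\le16T_0\cdot\frac{64nU_o}{d_o}\lesssim\frac{\bar U^2}{\Pi}\le\kappa^2\bar U^2 .\qquad∎$$

**Lemma 9 (Long Time Scales).** *If a node $o$ and a number $T_0>0$ satisfy property (iii) of Lemma 8, then*
$$W_o\lesssim W_o(16T_0)+\frac1{\pi_o}+\kappa U_o .$$

*Proof.* All resolvent quantities below refer to the source $o$. Apply (iii) to $f=(\psi_s)_+$. By parts (a) and (d) of Lemma 3,
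$$W_o'(s)\le\sqrt6\,\|\psi_s\|_{\rm u}+\sqrt{T_0}\,W_o(s)\,s^{-3/2}.$$
Since $\sqrt{T_0}\int_{16T_0}^\infty s^{-3/2}ds=1/2$, integration gives, for $T\ge16T_0$,
$$\tfrac12W_o(T)\le W_o(16T_0)+\sqrt6\int_0^T\|\psi_s\|_{\rm u}\,ds .$$

If $W_o\le4W_o(16T_0)$ there is nothing to prove. Otherwise choose $T_*$ with $W_o(T_*)=4W_o(16T_0)$. For $T\ge T_*$, the last display implies
$$p(T)\le\frac{4\sqrt6}{T}\int_0^T\|\psi_s\|_{\rm u}\,ds .$$
Hardy's inequality states that $\int_0^\infty(T^{-1}\int_0^Th)^2\,dT\le4\int_0^\infty h^2$. Together with Lemma 3(e), it gives $\int_{T_*}^\infty p^2\,dT\le384U_o$.

Finally, use Lemma 4 with $D=\kappa V/n$, for which $V/D^2\le\kappa$. By Lemma 3(b),
$$W_o'(T)\le4\mathcal E(u_T)+3\kappa\|u_T\|_{\rm u}^2+4\kappa p(T)^2 .$$
Integrating over $[T_*,\infty)$ gives $W_o-W_o(T_*)\lesssim1/\pi_o+\kappa U_o$. ∎

*Proof that $\delta\lesssim n^{1/3}\delta^{\rm uni}$.* If $V\ge\kappa^4$, then $n/\sqrt V\le\kappa$, and Eqs. (7) and (9) give the result. Assume therefore that $V<\kappa^4$.

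The set $B$ of nodes that are not hubs has $\Pi(B)\le2\theta$, so Lemma 7 applies to it. If $\Pi\le2\theta$, then Lemma 7 applies to the hubs as well. Otherwise $\Pi>2\kappa^2/V>\kappa^{-2}$. Lemmas 8 and 9 then give $W_o\lesssim\kappa\bar U$, and Lemma 8(ii) gives $\rho(\mathcal H)\lesssim\kappa\delta^{\rm uni}$. ∎

### C. Proof of the inequalities in Theorem 2

For a probability vector $\beta$, let $\mathcal R(\beta)$ be the least energy $\sum_{e\in E}\phi_e^2$ of a flow $\phi$ with net outflow $\beta-\pi$. Electrical duality gives
$$\mathcal R(\beta)=\max_{f\text{ nonconstant}}\frac{(\beta^\top f-\pi^\top f)^2}{\sum_{\{i,j\}\in E}(f_i-f_j)^2}.\tag{15}$$
Write $\mathcal R(k)=\mathcal R(\mathbf 1_k)$, so that $W_k=2V\mathcal R(k)$. By convexity, $\mathcal R(k)$ is at most the largest effective resistance in $G$, and hence at most the diameter.

By reversibility, entry $j$ of $\beta^\top P^t-\pi^\top$ equals $\pi_j(P^tg)_j$, where $g=\sum_k\beta_kg^k$. It follows that
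$$v(\beta):=\sum_{t\ge0}|\beta^\top P^t-\pi^\top|^2\le\pi_{\max}\langle g,L^{-1}g\rangle=2d_{\max}\mathcal R(\beta).\tag{16}$$
In particular $v_i=v(\mathbf 1_i)\le2n^2$. With Eq. (3) and the remark after Eq. (7), this proves Eq. (4). Only the second inequality of Eq. (5) remains.

**Lemma 10 (Large Fluctuations Involve Many Nodes).** *If $Z_k:=\pi_kW_k\ge8$, then $W_k\sqrt{Z_k}\le128nU_k$.*

*Proof.* Consider any $T$ with $W_k(T)\ge W_k/2$, and let $M=\max_j|u_T(j)|$. Choose the sign so that $h=(\pm u_T)_+$ has maximum $M$. Since $u_T$ has mean zero, $h$ vanishes somewhere. Telescoping $h^2$ along a simple path from its maximum to a zero and applying Cauchy–Schwarz gives
$$M^2\le2|u_T|\sqrt{2V\mathcal E(u_T)} .$$
By Lemma 3(d), $\mathcal E(u_T)\le p^2/W_k(T)\le2M^2/W_k$. Hence $M\le4|u_T|\sqrt{V/W_k}$.

Lemma 5 gives $p\le2|u_T|/\sqrt{d_k}$. Therefore
$$W_k'(T)=\|u_T\|_\pi^2\le M\|u_T\|_1\le2pM\le\frac{16|u_T|^2}{\sqrt{Z_k}} .$$
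The left side integrates to $W_k/2$ over this range of $T$. Lemma 3(e) now completes the proof. ∎

By Eq. (7), Jensen's inequality and Lemma 10,
$$\delta^{3/2}\le\Big(\sum_k\pi_kZ_k\Big)^{3/2}\le\sum_k\pi_kZ_k^{3/2}\le8^{3/2}+128n\delta^{\rm uni}\lesssim n\delta^{\rm uni}.$$
This proves Eq. (5), and with it the "only if" part of Theorem 2.

## III. Examples

We now show that the bounds are attained. In this section $n$ is a large parameter, and each graph has $\simeq n$ nodes. We take $\Sigma_w=I$ unless stated otherwise.

**Preliminary observations.**

- By Eq. (7), $\delta\simeq V^{-1}\sum_kd_k^2\mathcal R(k)$.
- In a clique on $N$ nodes, sending $(h_i-h_j)/N$ from $i$ to $j$ realizes any zero-sum vector $h$ of net outflows, with energy $|h|^2/N$. Rearranging a bounded amount of mass inside a clique thus costs $O(1/N)$.
- Effective resistances in three-dimensional cubic grids are bounded by an absolute constant [11, Theorem 6.1].
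- Let $\widehat P$ be the walk killed at the hitting time $\tau$ of a set, and let $r_i$ be the effective resistance from $i$ to that set. The standard Green's function identities [7], [8] give
$$\sum_{t\ge0}\widehat P^t(i,i)=2d_ir_i,\qquad\mathbb E_i\tau\le2r_i\sum_jd_j,\tag{17}$$
where the last sum is over the nodes reachable from $i$ before time $\tau$.

**The star with a clique.** Take a star with center $c$ and $n$ leaves. Join $c$ by one edge to a clique $Q$ on $N$ nodes, where $n^{1/3}\le N\le\sqrt n$. Then $V\simeq n$, and both $\pi(Q)$ and $\frac12-\pi_c$ are $\simeq N^2/n$.

A flow from $c$ to $\pi$ must send $\pi(Q)$ across the joining edge. The leaves cost only $O(1/n)$, so $\mathcal R(c)\simeq N^4/n^2$. Every node has $\mathcal R(k)\le3$, so the other nodes contribute $O(1+N^3/n)$ to $\delta$. Thus
$$\delta\simeq N^4/n.\tag{18}$$

Next we bound $v_c=\sum_{t,j}(P^t(c,j)-\pi_j)^2$. All nodes $j\ne c$ have degree at most $N$, so the proof of Eq. (16) bounds their contribution by $2N\mathcal R(c)$. Every entry of $P$ is at most $1/2$, and its spectrum is nonnegative, so
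$$0\le P^t(c,c)-\pi_c\le\tfrac12-\pi_c\qquad\text{for }t\ge1 .$$
Moreover $\sum_t(P^t(c,c)-\pi_c)=\pi_cW_c\lesssim N^4/n$. Hence $v_c\lesssim1+N^6/n^2$.

The update at a leaf $i$ gives $v_i\le\frac12v_i+\frac12v_c+2$, so $v_i\le v_c+4$. On the clique, $\sum_{i\in Q}v_i\le V\delta/(N-1)\lesssim N^3$. Taking $N=\lceil n^{1/3}\rceil$, we conclude that
$$\delta\simeq n^{1/3},\qquad\delta^{\rm uni}\simeq1 .$$
This proves the lower bound in part 1 of Theorem 1.

**The barbell with hanging grids.** Let $(a,b)$ lie in the hexagon with $b\le a$, and put $N=\lceil n^{1-a+b}\rceil$. The inequalities defining the hexagon give $n^{2/3}\le N\le n$ and $1\le n^a\le N^2$. We can therefore choose positive integers $\ell,q\le N$, at least one of them equal to $1$, such that
$$r:=\ell/q\simeq n^a/N .$$

Join two cliques on $N$ nodes by $q$ vertex-disjoint paths of length $2\ell$. Identify the midpoint of each path with one node of its own three-dimensional grid on $\simeq n/q$ nodes. We call the interior of a path, together with its grid, a *bridge*. Then $V\simeq N^2$ and $d_{\max}=N$. Degrees within the bridges are at most $8$, and each bridge has stationary mass $\mu\simeq n/(qN^2)$.

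Let $f$ equal $\pm1$ on the two cliques, interpolate linearly along the paths, and vanish on the grids. Equation (15) gives $\mathcal R(k)\ge r/2$ at each clique node. Hence $\delta\gtrsim Nr\simeq n^a$.

For the upper bounds we construct flows. Supplying all the bridges from their endpoints costs $O(q\mu^2\ell)=O(rn^2/N^4)$. Moving a bounded mass from one clique to the other, split evenly among the paths, costs $O(r)$. Since $r\gtrsim1/N$, every clique node has $\mathcal R(k)\lesssim r$. Bridge nodes outside the grids exist only if $q=1$, and then they also have $\mathcal R(k)\lesssim\ell=r$. By Eq. (16), the $O(N)$ nodes outside the grids have $v_k\lesssim Nr$.

Now fix a grid node $i$, and let $\beta$ be uniform on the two endpoints of its path. A flow from $\beta$ to $\pi$ need not move any mass between the cliques, so
$$\mathcal R(\beta)\lesssim\frac1N+\frac{rn^2}{N^4},\qquad v(\beta)\lesssim1+\frac{rn}{N}.$$
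Let $\tau$ be the hitting time of the cliques from $i$. By symmetry, the position at time $\tau$ has law $\beta$ and is independent of $\tau$. Therefore
$$P^t(i,\cdot)-\pi^\top=\widehat P^t(i,\cdot)-\Pr(\tau>t)\,\pi^\top+\sum_{s\le t}\Pr(\tau=s)\big(\beta^\top P^{t-s}-\pi^\top\big).$$

We sum the squared norm of each of the three terms over $t$.

- Reversibility gives $|\widehat P^t(i,\cdot)|^2\le8\widehat P^{2t}(i,i)$, so the first sum is $O(\ell)$ by Eq. (17).
- The second is at most $|\pi|^2\,\mathbb E_i\tau\lesssim N^{-1}\ell n/q=rn/N$.
- The third is at most $v(\beta)$, by Minkowski's inequality.

Thus $v_i\lesssim\ell+rn/N$. Using $N^3\ge n^2$, $\ell\le1+r$ and $N^2r/n\simeq n^b\ge1$, we obtain
$$\delta^{\rm uni}\lesssim\frac{N^2r}{n}+\ell+\frac{rn}{N}\lesssim n^b .$$
Finally, Eq. (3) gives $n^a\lesssim\delta\lesssim(n/N)\delta^{\rm uni}\lesssim n^a$. Hence $\delta\simeq n^a$ and $\delta^{\rm uni}\simeq n^b$.

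**The clique with brooms.** Let $(a,b)$ lie in the hexagon with $b\ge a$, and put
$$N=\lceil n^{(1+b-a)/2}\rceil\in[\sqrt n,n],\qquad\ell=\lceil n^{b/2}\rceil\le n .$$
A *broom* is a path of length $\ell$ from a root to a center that carries $\ell$ leaves. Attach $\lceil n/\ell\rceil$ pairs of brooms to a clique on $N$ nodes. The two brooms of a pair share a root in the clique, and the pairs are spread as evenly as possible. Clique degrees are then $\simeq N$, and $V\simeq N^2$.

Each broom has stationary mass $\simeq\ell/N^2$, so clique nodes have $\mathcal R(k)\lesssim1/N+n\ell^2/N^4$. The other nodes have $\mathcal R(k)\lesssim\ell$, and their squared degrees add up to $O(n\ell)$. Consequently
$$\delta\lesssim1+n\ell^2/N^2\lesssim n^a .$$

Let $i,i'$ be corresponding leaves in a pair of brooms, and let $c$ be the center adjacent to $i$. Kill the walk at the common root. The walks from $i$ and $i'$ reach the root at identically distributed times, so $P^t(i,c)-P^t(i',c)=\widehat P^t(i,c)$. Hence
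$$\lim_{t\to\infty}\mathbb E\big(x_i(t)-x_{i'}(t)\big)^2\ge\sum_t\widehat P^t(i,c)^2 .$$

The walk from $i$ visits $c$ before being killed, so Eq. (17) gives $\sum_t\widehat P^t(i,c)=2\ell(\ell+1)$. It also bounds the mean killing time by $O(\ell^2)$ throughout the broom. By the Markov property,
$$\sum_tt\,\widehat P^t(i,c)\le\mathbb E_i\tau^2\lesssim\ell^4 .$$
At least half of $\sum_t\widehat P^t(i,c)$ therefore comes from times $t\lesssim\ell^2$. Cauchy–Schwarz now gives
$$\lim_{t\to\infty}\mathbb E\big(x_i(t)-x_{i'}(t)\big)^2\gtrsim\ell^2.\tag{19}$$

Thus $v_i+v_{i'}\gtrsim n^b$. The leaves form a constant fraction of all nodes, so by Eq. (3),
$$n^b\lesssim\delta^{\rm uni}\lesssim(N^2/n)\,\delta\lesssim n^b .$$
Again $\delta\simeq n^a$ and $\delta^{\rm uni}\simeq n^b$. This completes the proof of Theorem 2. The point $(a,b)=(0,1)$ also gives $C_n'\gtrsim n$ in Theorem 1.

**A single noisy node.** Let $N=\lceil\sqrt n\,\rceil$. Take a clique consisting of a node $k$ and a set $Q$ of $N$ other nodes, and attach $N$ leaves to each node of $Q$. Put noise of unit variance at $k$ and none elsewhere. Then $\delta\ge\pi_k(1-\pi_k)\gtrsim1/N$.

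Let $f_t=P^t\mathbf 1_k-\pi_k\mathbf 1$ and $h=f_1-f_0/2$. The vector $h$ has mean zero and entries $O(1/N)$. It is constant on each of the three classes $\{k\}$, $Q$ and the leaves, and $P$ preserves this property. From any node the next step lies in $Q$ with probability at least $1/2$, so $P$ at least halves the oscillation of such a vector. The entries of $P^th$ are therefore $O(2^{-t}/N)$.

Since $f_{t+1}=f_t/2+P^th$ and $\|f_0\|_{\rm u}\lesssim1/N$, we get $\|f_t\|_{\rm u}\lesssim(t+1)2^{-t}/N$. Thus $\delta^{\rm uni}=\sum_t\|f_t\|_{\rm u}^2\lesssim N^{-2}$, and $\delta/\delta^{\rm uni}\gtrsim\sqrt n$. This proves part 2 of Theorem 1.

**Two anticorrelated nodes.** In the complete bipartite graph $K_{2,n-2}$, let $\{1,2\}$ be the small side. Put $h=\mathbf 1_1-\mathbf 1_2$ and $\Sigma_w=hh^\top$. Since $Ph=h/2$ and $\pi^\top h=0$, only $v_1$ and $v_2$ are nonzero. As $\pi_1=\pi_2=1/4$, we have $\delta=(n/4)\delta^{\rm uni}$. This completes the proof of Theorem 1.

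**Other reversible weights.** The exponent $1/3$ does not extend to all reversible matrices. On $K_{2,n-2}$, give nodes $1$ and $2$ self-weight $1-1/n$, and spread the rest of their weight evenly over their neighbors. Let every other node put weight $1/2$ on each of nodes $1$ and $2$. With $\Sigma_w=I$, the difference $x_1-x_2$ has limiting variance $\simeq n$, while $x_i-(x_1+x_2)/2$ has bounded variance for $i\ge3$. Since $\pi_1=\pi_2\simeq1$, we get $\delta\simeq n$ and $\delta^{\rm uni}\simeq1$.

**Summary.** The examples for simple averaging are collected below.

| Graph | Noise | Scaling |
|---|---|---|
| Star with a clique on $\lceil n^{1/3}\rceil$ nodes | $\Sigma_w=I$ | $\delta\simeq n^{1/3}$, $\delta^{\rm uni}\simeq1$ |
| Barbell with hanging grids | $\Sigma_w=I$ | every $(a,b)$ in the hexagon with $b\le a$ |
| Clique with brooms | $\Sigma_w=I$ | every $(a,b)$ in the hexagon with $b\ge a$ |
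| Clique with leaves | one noisy node | $\delta/\delta^{\rm uni}\simeq n^{1/2}$ |
| $K_{2,n-2}$ | two anticorrelated nodes | $\delta/\delta^{\rm uni}\simeq n$ |

## IV. Formation control with equal-neighbor gains

In the formation problem of [1], nodes in $\mathbb R^d$ update their positions by
$$\mathbf p_i(t+1)=\mathbf p_i(t)+\sum_{j:\{i,j\}\in E}f_{ij}\big(\mathbf p_j(t)-\mathbf p_i(t)-\mathbf r_{ij}\big)+\mathbf n_i(t).$$
The desired offsets $\mathbf r_{ij}$ are assumed to be realized by some configuration. The noises are independent, with mean zero and covariance $\lambda^2I$. The performance ${\rm Form}(G)$ is the limiting mean squared distance, per node, to the nearest configuration in formation.

For symmetric gains, [1] expresses ${\rm Form}(G)$ through a Kemeny constant. The gains $f_{ij}=1/(2d_i)$ are not symmetric on an irregular graph. The next theorem shows how well Eq. (2) predicts their performance.

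**Theorem 11 (Formation Error and Weighted Disagreement).** *Let $f_{ij}=1/(2d_i)$, and let $\delta$ be the weighted disagreement of simple averaging on $G$ with $\Sigma_w=I$. Then*
$$\frac{\delta}{\sqrt n}\lesssim\frac{{\rm Form}(G)}{d\lambda^2}\le n\delta .$$
*Each bound is attained, up to a constant factor, along a sequence of graphs.*

*Proof.* Subtract a fixed configuration in formation and divide by $\lambda$. Each coordinate then follows Eq. (1) with $\Sigma_w=I$. Let $y(t)$ be $x(t)$ minus its arithmetic average. Then ${\rm Form}(G)=d\lambda^2F$, where $F=\lim_t\mathbb E\|y(t)\|_{\rm u}^2$. The arithmetic average is the best constant approximation in $\|\cdot\|_{\rm u}$, so $F\le\delta^{\rm uni}\le n\delta$.

The most recent noise alone gives $F\ge1/2$. By spectral expansion,
$$\lim_t\mathbb E\,\mathcal E(y(t))=\sum_k\pi_k^2\sum_s\mathcal E(P^sg^k)\le\sum_k\pi_k^2\|g^k\|_\pi^2\le1 .$$
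Since $\|(I-J)x\|_\pi\le\|y\|_\pi$, Eq. (8) yields $\delta\le8+9\sqrt n\,F\lesssim\sqrt n\,F$.

The clique with brooms at $(a,b)=(0,1)$ has $\delta\simeq1$, and $F\gtrsim n$ by Eq. (19). This attains the upper bound.

For the lower bound, take the star with a clique on $N=\lfloor\sqrt n\rfloor$ nodes. It has $\delta\simeq n$ by Eq. (18). We bound $F$ by measuring all states from one fixed leaf. The difference between two leaves has limiting variance $8/3$. Each of the other $N+1$ differences has variance $O(n)$ by Eq. (16). Hence $F\lesssim\sqrt n$. ∎

## V. Conclusion

For simple averaging with uncorrelated noises of equal variance, the hitting-time formula of [1] can overestimate the unweighted disagreement by a factor of order $n^{1/3}$ and underestimate it by a factor of order $n$. Neither order can be exceeded. Six inequalities describe all joint power laws of the two disagreements.

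We have not determined the sharp numerical constants, or the full region of joint exponents of $\delta$ and the formation error. It would also be useful to know which other local weight rules admit a comparison with an exponent below $1$.
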